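# Lower Bounds for Span Methods in Discrete-Time Linear-Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a contraction condition, policy iteration approximates the non-stationary equilibrium of a scalar discounted linear-quadratic mean-field game uniformly in time. We study how far this guarantee can be improved by *span methods*, which combine initial guesses and evaluations of a mean-field update operator with arbitrary scalar coefficients. Damping, fictitious play and Anderson acceleration are examples. Throughout, agents track the population mean, the input matrix is invertible, and errors are measured in the supremum norm over time.

For scalar games with a geometrically decaying equilibrium and eventually geometric guesses, policy iteration can be accelerated to the decay rate of the equilibrium, and no further. In higher dimensions convergence itself can be impossible. For every stable state matrix that is not a multiple of the identity, and every initial guess other than the equilibrium, there is an open set of cost weights for which no span method approaches the unique bounded equilibrium. The update can have Lipschitz constant arbitrarily close to one. Finally, in certain planar games with a singular state matrix, unlimited evaluations improve on the best combination of eventually geometric guesses with $m$ tail ratios by at most a factor $O(m)$.

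## I. Introduction

Equilibria of dynamic games become hard to compute as the number of agents grows. Mean-field games (MFGs) [1], [2] replace the population by an aggregate trajectory, and a mean-field equilibrium (MFE) is a trajectory that the agents reproduce when they respond to it optimally. This suggests computing an MFE by alternating best responses with aggregation. The routine is attractive for learning because neither step needs an explicit model.

In linear-quadratic MFGs (LQ-MFGs), the routine is usually analyzed under a contraction condition [3], [4]. Zaman, Zhang, Miehling and Başar [5] made it computable for the scalar discounted game on an infinite horizon. They observed that the update preserves sequences with a geometric tail, which they call *latent LTI sequences*. They proved linear convergence in the supremum norm and left the multivariate case as future work. Their later paper [6] treats a multivariate average-cost game under a stronger contraction condition. Contraction conditions for regularized finite-state games have since been refined in [7], [8].

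Without contraction, plain iteration can fail even in LQ-MFGs [9]. The usual remedy is averaging, which is known to work in several classes of finite-horizon games [10], [11]. It is therefore natural to ask whether some way of combining iterates improves the rate in [5], or extends its guarantee to all multivariate games with a well-posed equilibrium.

We formalize "combining iterates" by the span condition used in lower bounds for fixed-point and value iteration [12], [13]. Those works bound worst-case rates for problems on which convergence is possible. An MFG lower-bound example for an anchored iteration appears in [14]. The obstruction behind our main result is classical in abstract form: polynomial methods can fail for an invertible operator whose spectrum surrounds the origin [15]; see also the work on Krylov solvability [16], [17]. We show that best-response operators of tracking games have this defect, for any prescribed guess and any stable non-scalar dynamics. We are not aware of an earlier well-posed MFG on which all span methods provably fail.

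**Contribution.** **(1)** For scalar games with a geometrically decaying equilibrium, we find the optimal rate obtainable from the update of [5] and latent guesses (Theorem 1). **(2)** For stable dynamics and a single non-equilibrium guess, we prove that span methods succeed for all cost weights if and only if the state matrix is a multiple of the identity (Theorem 2 and Corollary 1). **(3)** We construct planar games with a singular state matrix in which best responses add almost nothing to latent guesses, however those are chosen (Theorem 3).

**Outline.** Section II states the model, and Section III characterizes its equilibrium. Section IV contains the lower bounds. Section V gives an explicit example, and Section VI concludes. Proofs are in the Appendix.

## II. Linear-Quadratic Mean-Field Game Model

We use the $d$-dimensional version of the model in [5]. The input gain there is nonzero, so we take the input matrix to be invertible and absorb it into the control. A generic agent then follows
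$$x_{t+1}=Ax_t+u_t+\omega_t,\qquad x_t,u_t\in\mathbb R^d .$$
The initial state has mean $\nu_0\ne0$ and finite variance. The noise is i.i.d., centered, Gaussian and independent of $x_0$.

Let $|\cdot|$ be the Euclidean norm. Let $\mathcal Z$ be the space of bounded sequences with norm $\|z\|=\sup_{t\ge0}|z_t|$, and put $\mathcal Z_\nu=\{z\in\mathcal Z:z_0=\nu\}$. Given a mean-field trajectory $z\in\mathcal Z$, the agent minimizes
$$\sum_{t\ge0}\gamma^t\,\mathbb E\big[(x_t-z_t)^\top Q(x_t-z_t)+u_t^\top Ru_t\big].$$
The discount factor $\gamma\in(0,1)$ is arbitrary and fixed. The *weights* $Q,R$ are symmetric positive definite.

**Definition 1.** A trajectory $z^*\in\mathcal Z$ is an *MFE* if the optimal response to $z^*$ satisfies $\mathbb E x_t=z^*_t$ for all $t$.

A matrix is called *stable* if its spectral radius is less than one.

## III. Background: MFE Characterization

We recall some standard facts [18]. The Riccati equation
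$$P=Q+\gamma A^\top(P^{-1}+\gamma R^{-1})^{-1}A\tag{1}$$
has a unique positive definite solution, which depends continuously on $(Q,R)$. Put
$$G=\gamma(R+\gamma P)^{-1},\qquad C=I-GP,\qquad H=CA .$$
Then $\sqrt\gamma H$ is stable, $PC=(P^{-1}+\gamma R^{-1})^{-1}$, and $P=Q+\gamma H^\top PA$. As in [5, Lemmas 1 and 2], the optimal response to $z$ is
$$u_t=-G\big(PAx_t+\lambda_{t+1}(z)\big),\qquad \lambda_t(z)=-\sum_{s\ge0}(\gamma H^\top)^sQz_{t+s}.$$

There are two natural update operators, both with value $\nu_0$ at time zero:
$$(\mathcal Tz)_{t+1}=Hz_t-G\lambda_{t+1}(z),\qquad(\mathcal Bz)_{t+1}=H(\mathcal Bz)_t-G\lambda_{t+1}(z).$$
The algorithm of [5] iterates $\mathcal T$. The trajectory $\mathcal Bz$ is the population mean under the optimal response, and we consider $\mathcal B$ only when $H$ is stable. The letter $\mathcal U$ stands for either operator.

Let $(Sz)_t=z_{t+1}$. For a matrix function $f(w)=\sum_jf_jw^j$ holomorphic near the closed unit disc, define $f(S)=\sum_jf_jS^j$. This calculus is multiplicative, and $\|f(S)\|\le\|f\|_1:=\sum_j\|f_j\|$. The operator $f(S)$ sends the sequence $(r^tv)$ to $(r^tf(r)v)$ when $|r|\le1$.

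**Lemma 1.** *Let $F(w)=wI-H-wG(I-\gamma wH^\top)^{-1}Q$. Let $D(w)=wI$ if $\mathcal U=\mathcal T$, and $D(w)=wI-H$ if $\mathcal U=\mathcal B$. Then*
$$D(S)(z-\mathcal Uz)=F(S)z\qquad(z\in\mathcal Z),\tag{2}$$
*and the MFEs are the solutions of $F(S)z=0$ in $\mathcal Z_{\nu_0}$. Moreover, $F(w)=K(w)(wI-A)$, where*
$$K(w)=P^{-1}(I-\gamma wA^\top)\,C^\top(I-\gamma wH^\top)^{-1}P.\tag{3}$$

Forward recursion shows that $D(S):\mathcal Z_0\to\mathcal Z$ is an isomorphism. Using its inverse, define $M=D(S)^{-1}F(S)$ on $\mathcal Z_0$. For any MFE $z^*$,
$$z-\mathcal Uz=M(z-z^*)\qquad(z\in\mathcal Z_{\nu_0}).\tag{4}$$
The next facts are elementary.

**Lemma 2.**
1. *If $A$ is stable, the unique MFE is $z_t^*=A^t\nu_0$, and $M$ has a bounded inverse.*
2. *Let $d=1$ and $A=a$. If $|a|>1/\gamma$, the unique MFE is $z^*_t=(\gamma a)^{-t}\nu_0$. If $1<|a|<1/\gamma$, there is no MFE.*
3. *If $A=aI$ with $|a|<1$, then for all weights the iterates of either operator converge geometrically to $z^*$.*

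Thus for stable $A$ the problem is well posed: the residual $\|z-\mathcal Uz\|$ and the error $\|z-z^*\|$ are comparable. Anyone who knows $A$ can write down the MFE. Our question is what can be achieved by combining best responses.

## IV. Limits on Approximate Computation of the MFE

### A. Span Methods

**Definition 2.** Fix $\mathcal U\in\{\mathcal T,\mathcal B\}$ and a set $\mathcal I\subset\mathcal Z_{\nu_0}$ of initial guesses. With $\operatorname{aff}$ denoting the affine hull, put
$$\mathcal A_0=\operatorname{aff}\mathcal I,\qquad\mathcal A_{k+1}=\operatorname{aff}(\mathcal A_k\cup\mathcal U\mathcal A_k),\qquad\mathcal A_\infty=\bigcup_k\mathcal A_k .$$
A *span method* is a method whose $k$th iterate lies in $\mathcal A_k$. The best possible error is
$$\mathcal E_k=\inf_{z\in\mathcal A_k}\|z-z^*\|,\qquad 0\le k\le\infty.$$

The coefficients may be negative, adaptive, or chosen with full knowledge of the game. The class contains momentum, anchoring, Anderson acceleration, GMRES, and every scheme
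$$z^{(k+1)}=(1-\theta_k)z^{(k)}+\theta_k\,\mathcal Uz^{(k)},\qquad\theta_k\ge0.\tag{5}$$
The algorithm of [5] is (5) with $\mathcal U=\mathcal T$ and $\theta_k=1$. Fictitious play is (5) with $\mathcal U=\mathcal B$ and $\theta_k=1/(k+1)$.

Following [5], call $z$ *$\tau$-latent with constant $r$* if $z_{t+1}=rz_t$ for all $t\ge\tau$. For a set $\mathbf r=\{r_1,\dots,r_m\}\subset[-1,1]$ of $m\ge1$ distinct constants, let $\mathcal L(\tau,\mathbf r)$ consist of all $\tau$-latent elements of $\mathcal Z_{\nu_0}$ with constant in $\mathbf r$. For $|\rho|<1$, define
$$\Delta(\rho)=|\nu_0|\,|\rho|^\tau\prod_{j=1}^m\left|\frac{\rho-r_j}{1-\rho r_j}\right| .$$

### B. The Optimal Rate in Scalar Games

**Theorem 1.** *Let $d=1$, $A=a$, $\mathcal U=\mathcal T$ and $\mathcal I=\mathcal L(\tau,\mathbf r)$. Suppose that $0<|a|<1$ or $|a|>1/\gamma$, and put $\rho=a$ or $\rho=1/(\gamma a)$, respectively. For all weights and all $k\ge0$ with $\tau+k\ge1$,*
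$$\frac{1-\rho^2}{2(1+\pi m)}\,|\rho|^k\Delta(\rho)\ \le\ \mathcal E_k\ \le\ \frac{|\rho|^k\Delta(\rho)}{\sqrt{1-\rho^2}} .$$

The optimal rate $|\rho|$ does not depend on the weights. For comparison, when $0<a<1$ the rate $T_p$ proved in [5] satisfies
$$1-T_p=\frac{C(1-a)(1-\gamma a)}{1-\gamma Ca},\qquad 0<C<1,$$
by identity (7) in the Appendix. Hence $T_p>a$, and $T_p\to1$ as control becomes cheap.

### C. An Obstruction in Higher Dimensions

The following is our main result.

**Theorem 2.** *Let $A$ be stable, with minimal polynomial of degree at least $2m$. Let $\mathcal I\subset\mathcal Z_{\nu_0}$ consist of $m$ guesses with $z^*\notin\operatorname{aff}\mathcal I$, and let $\varepsilon\in(0,1)$. There is a nonempty open set of weights $(Q,R)$ for which $H$ is stable, both operators are $(1+\varepsilon)$-Lipschitz on $\mathcal Z_{\nu_0}$, and the following hold for either operator.*

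1. *$\mathcal E_\infty>0$.*
2. *If $z^{(k)}\in\mathcal A_\infty$ and $z^{(k)}_t\to z^*_t$ for every fixed $t$, then $\|z^{(k)}\|\to\infty$.*
3. *There are $c,\kappa>0$ such that every scheme (5) with $z^{(0)}\in\mathcal I$ satisfies*
$$\|z^{(k)}-z^*\|\ge c\prod_{j<k}(1+\kappa\theta_j).$$

*If $\mathcal I=\{z^{(0)}\}$ and $\alpha\in(1,1/\gamma)$ is given, the open set can be chosen so that, in addition,*
$$\mathcal E_\infty\ge(1-\varepsilon)(\alpha-1)\Big|\sum_{t\ge1}\alpha^{-t}\big(z^{(0)}_t-z^*_t\big)\Big| .\tag{6}$$

On these games policy iteration diverges exponentially, and fictitious play diverges at least polynomially. By Lemma 2, the residual test that stops the algorithm of [5] is never met once its tolerance is small enough.

The bound (6) is a weighted average of the initial error, so it need not be small. For the constant guess $z^{(0)}_t\equiv\nu_0$, it tends to $(1-\varepsilon)|\nu_0|$ as $\alpha\downarrow1$. Taking $m=1$ and using Lemma 2(3) gives an exact dichotomy.

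**Corollary 1.** *Let $A$ be stable and $\mathcal I=\{z^{(0)}\}$ with $z^{(0)}\ne z^*$. For either operator, $\mathcal E_\infty=0$ for all weights if and only if $A$ is a multiple of the identity.*

The idea of the construction for $m=1$ is as follows. We choose weights under which agents nearly copy the guess in all but one direction. The remaining direction behaves as a scalar game whose gain is an oblique compression of $A$. Unless $A$ is a multiple of the identity, this gain can be placed in $(1,1/\gamma)$, where the scalar game has no MFE.

The number of guesses in Theorem 2 has the right order. Let $A$ be stable and invertible, and start $\mathcal T$ from the $d+1$ guesses $(\nu_0,v,0,0,\dots)$, where $v$ is zero or a coordinate vector. If $z$ vanishes after time $j\ge1$, then $\mathcal Tz$ vanishes after time $j+1$, and $(\mathcal Tz)_{j+1}=Hz_j$. Since $H$ is invertible, induction shows that $\mathcal A_k$ consists of all elements of $\mathcal Z_{\nu_0}$ that vanish after time $k+1$. So $d+1$ guesses suffice for all weights. If $A$ has distinct eigenvalues, Theorem 2 shows that $\lfloor d/2\rfloor$ guesses do not, unless their affine hull already contains $z^*$.

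### D. Planar Games That Resist All Latent Guesses

The weights in Theorem 2 depend on the guesses. In the next result they are fixed first, and the method may then use latent guesses of any length, in any directions, with any finite set of constants.

**Theorem 3.** *Let $d=2$, let $A$ be singular, and suppose that $A\nu_0=a\nu_0$ with $0<|a|<1$. There is a nonempty open set of weights for which $H$ is stable and the following holds. For either operator, all $\tau\ge1$ and all $\mathbf r$, the guesses $\mathcal I=\mathcal L(\tau,\mathbf r)$ satisfy*
$$\frac{|a|(1-a^2)}{4(1+\pi m)}\,\Delta(a)\ \le\ \mathcal E_\infty\ \le\ \mathcal E_0\ \le\ \frac{\Delta(a)}{\sqrt{1-a^2}} .$$

The equilibrium $a^t\nu_0$ has the same form as in Theorem 1, where each round gains a factor $|a|$. Here, for fixed $a$, infinitely many rounds together gain at most a factor $O(m)$.

The reason is that one scalar output of the trajectory is updated using only its own present and future values; see (13). The update therefore never extends the non-geometric initial segment of that output. Such an extension is what drives convergence in [5].

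## V. A Numerical Example

The following instance can be checked by hand. Let $\gamma=1/4$, $\nu_0=(1,-4)^\top$, $v=(5,1)^\top$, and
$$A=\begin{pmatrix}2.5&0.5\\-10&-2\end{pmatrix},\qquad Q=I-0.00635\,vv^\top,\qquad R=\operatorname{diag}\Big(\frac1{36},\frac1{39996}\Big).$$
Then $P=I$ solves (1), and $C=\operatorname{diag}(10^{-1},10^{-4})$. The eigenvalues of $H$ are $0$ and $h=0.2498$, and the MFE is $2^{-t}\nu_0$.

The proof of Theorem 3 rests on condition (12) for the coefficients $c_0,c_1,c_2$ defined in (11). Here $c_2=w$ for $\mathcal T$ and $c_2=w-h$ for $\mathcal B$, while
$$(1-hw/4)\,c_0=10^{-5}(w-\tfrac12)(1-\tfrac w8).$$
With coefficients rounded to four decimals,
$$(1-hw/4)\,c_1=\begin{cases}-0.2498+0.2649w-0.0625w^2&\text{for }\mathcal T,\\-0.2498+0.2643w-0.0625w^2&\text{for }\mathcal B.\end{cases}$$
On the closed unit disc both polynomials are within $0.016$ of $-(2-w)^2/16$. Therefore
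$$|1-hw/4|^2|c_1|^2>2\cdot10^{-3},\qquad 4|1-hw/4|^2|c_0c_2|<10^{-4}.$$
So (12) holds. By (14), there is a constant $c>0$ such that $\mathcal E_\infty\ge c\,\Delta(1/2)/m$ for all $\tau\ge0$ and all $\mathbf r$. In particular, from the initialization $z^{(0)}_t=r^t\nu_0$ used in [5], no span method converges unless $r=1/2$, in which case the guess is already the equilibrium.

## VI. Concluding Remarks and Future Directions

For span methods and the supremum norm, the scalar rate of [5] improves exactly to the decay rate of the equilibrium. Among stable state matrices, convergence from a single guess for all weights holds only for multiples of the identity.

The lower bounds do not cover methods that identify the model, use matrix-valued or time-dependent coefficients, or mix $\mathcal T$ with $\mathcal B$. They also allow convergence at each fixed time, although Theorem 2 shows that it then forces unbounded iterates. Our weights are ill-conditioned and make control cheap. It would be useful to find the best conditioning at which the obstruction occurs, and to treat single-input systems.

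## Appendix

### Proof of Lemma 1

The sequence $(-G\lambda_{t+1}(z))_{t\ge0}$ equals $(S-H-F(S))z$. Substituting this into the definitions of $\mathcal T$ and $\mathcal B$ gives (2). A trajectory $z$ equals the mean under its optimal response exactly when $z_0=\nu_0$ and $z_{t+1}=Hz_t-G\lambda_{t+1}(z)$ for all $t$. The latter condition is $F(S)z=0$.

From $P=Q+\gamma H^\top PA$ we get
$$wQ=P(wI-A)+(I-\gamma wH^\top)PA .$$
Since $H+GPA=A$, it follows that $F=K\cdot(wI-A)$ with $K=I-G(I-\gamma wH^\top)^{-1}P$. Finally,
$$PKP^{-1}=(I-PG-\gamma wH^\top)(I-\gamma wH^\top)^{-1}.$$
This is (3), because $I-PG=C^\top$ and $H^\top=A^\top C^\top$. ∎

### Proof of Lemma 2

1) By (3), $K$ is invertible on the closed unit disc, so $K(S)$ is invertible on $\mathcal Z$. Hence $F(S)z=0$ if and only if $Sz=Az$. Also, $S-A:\mathcal Z_0\to\mathcal Z$ is an isomorphism, so $M$ is one.

2) Here $F=C(1-\gamma aw)(w-a)/(1-\gamma Hw)$. For $|a|>1$, every factor except possibly $1-\gamma aw$ is invertible on the closed disc. The MFE equation is therefore $z_t=\gamma az_{t+1}$, and both claims follow.

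3) A linear change of state and control coordinates diagonalizes $Q$ and $R$ simultaneously and preserves $aI$. We may therefore take $d=1$. Then $0<C<1$, $H=Ca$ and $GQ=(1-C)(1-\gamma Ca^2)$. Expanding gives
$$(1-|H|)(1-\gamma|H|)-GQ=C(1-|a|)(1-\gamma|a|)>0.\tag{7}$$
The Lipschitz constants of $\mathcal T$ and $\mathcal B$ are at most
$$|H|+\frac{GQ}{1-\gamma|H|}\qquad\text{and}\qquad\frac{GQ}{(1-|H|)(1-\gamma|H|)},$$
respectively. Both are less than one by (7). For $a>0$, the first is the constant $T_p$ of [5]. ∎

### Proof of Theorem 1

We first record some facts on rational approximation. The projection argument in part 3 is classical [19]. For $\ell\ge0$, put
$$p_\ell(w)=w^\ell\prod_{j=1}^m(w-r_j),\qquad b_\ell(w)=w^\ell\prod_{|r_j|<1}\frac{w-r_j}{1-r_jw},\qquad f_\ell=(1-w^2)b_\ell .$$
Let $V_\ell$ be the kernel of $p_\ell(S)$ on real scalar sequences. It has dimension $\ell+m$, and its elements are bounded. Note that $|\nu_0||b_{\tau+k}(\rho)|=|\rho|^k\Delta(\rho)$.

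**Lemma 3.**
1. *The scalar $\ell$-latent sequences with constant in $\mathbf r$ and initial value $1$ have affine hull $\{x\in V_\ell:x_0=1\}$.*
2. *$f_\ell(S)$ vanishes on $V_\ell$, and $\|f_\ell\|_1\le2(1+\pi m)$.*
3. *If $\ell\ge1$ and $-1<\rho<1$, some $x\in V_\ell$ with $x_0=1$ satisfies $\sup_t|x_t-\rho^t|\le|b_\ell(\rho)|/\sqrt{1-\rho^2}$.*

*Proof.* 1) The polynomial $p_\ell$ is the least common multiple of the polynomials $w^\ell(w-r_j)$. Hence $V_\ell=\sum_j\ker S^\ell(S-r_j)$. Each summand is spanned by its elements with initial value $1$. A linear combination of such elements has initial value $1$ exactly when it is affine.

2) The quotient $f_\ell/p_\ell$ is holomorphic near the closed disc, which gives the first claim. Hardy's inequality [20] states that
$$\sum_{j\ge1}|g_j|\le\frac12\int_0^{2\pi}|g'(e^{i\theta})|\,d\theta$$
for $g=\sum_j g_jw^j$ holomorphic near the closed disc. For a finite Blaschke product, the integral is $2\pi$ times the degree. Applying this to $b_0$ gives $\|b_\ell\|_1=\|b_0\|_1\le1+\pi m$.

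3) Let $J$ be multiplication of generating functions by $b_\ell$. It is an isometry on square-summable sequences, with adjoint $b_\ell(S)$. For $x^*=(\rho^t)$, put $x=x^*-b_\ell(\rho)Jx^*$. Then $b_\ell(S)x=0$, so $x\in V_\ell$. Also $x_0=1$, because $b_\ell(0)=0$. Finally, $\sum_t|x_t-\rho^t|^2=|b_\ell(\rho)|^2/(1-\rho^2)$. □

If $\rho\in\mathbf r$, then $z^*\in\mathcal I$ and all terms in the theorem vanish. Assume $\rho\notin\mathbf r$, so that $z^*$ belongs to no $V_\ell$. We claim that
$$\mathcal A_k=V_{\tau+k}\cap\mathcal Z_{\nu_0}.$$
For $k=0$ this is Lemma 3(1). By (2), $S\mathcal Tz=(S-F(S))z$, so $\mathcal TV_\ell\subset V_{\ell+1}$. This proves that the left side is contained in the right. By counting dimensions, it remains to exclude $\mathcal A_{k+1}=\mathcal A_k$.

Suppose this equality holds, and let $V$ be the direction space of $\mathcal A_k$. By (4), $M(z-z^*)\in V$ for all $z\in\mathcal A_k$, so $MV\subset V$. Uniqueness of the MFE makes $M$ injective. As $V$ is finite-dimensional, $MV=V$, and hence $z-z^*\in V$. This gives $z^*\in\mathcal A_k$, a contradiction.

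The upper bound now follows from Lemma 3(3). For the lower bound, take $z\in\mathcal A_k$ and evaluate $f_{\tau+k}(S)(z^*-z)$ at time zero. Lemma 3(2) gives
$$|f_{\tau+k}(\rho)\nu_0|\le2(1+\pi m)\|z-z^*\|.\qquad∎$$

### Proof of Theorem 2

We begin with a cheap-control limit, which is also used for Theorem 3.

**Lemma 4.** *Let $W_0,E_0$ be symmetric positive semidefinite, and put*
$$F_0(w)=W_0(I-\gamma wA^\top)E_0(wI-A).$$
*For every $\eta\in(0,1/2)$ there are $\delta\in(0,\eta)$ and a nonempty open set of weights on which*
$$\|H\|<\eta,\qquad\max_{|w|\le2}\|F(w)/\delta-F_0(w)\|<\eta .$$

*Proof.* Take positive definite $W,E$ close to $W_0,E_0$, and set $Q=W^{-1}$ and $R=\gamma\delta E$. Let $\delta\to0$. Since $P\succeq Q$,
$$PC/\delta=(\delta P^{-1}+E^{-1})^{-1}\to E.$$
By (1), $P\to Q$. Hence $C/\delta\to WE$ and $H\to0$. By (3), $F/\delta\to W(I-\gamma wA^\top)E(wI-A)$ uniformly on $|w|\le2$. Both inequalities therefore hold for suitable $W,E,\delta$. With $\delta$ fixed, they persist for nearby weights by continuity of $P$. □

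By discarding redundant guesses, we may assume that the guesses are affinely independent. Their errors $e^1,\dots,e^m\in\mathcal Z_0$ are then linearly independent, because $z^*\notin\operatorname{aff}\mathcal I$.

*Step 1: choice of directions.* For $\alpha\in(1,1/\gamma)$ and $n\in\mathbb R^d$, consider the functional $e\mapsto\sum_{t\ge1}\alpha^{-t}n^\top e_t$. These functionals separate the points of $\mathcal Z_0$, by the identity theorem for power series. We can therefore choose $m$ of them, $\varphi_i$ with parameters $(\alpha_i,n_i)$, such that the matrix $[\varphi_i(e^l)]$ is invertible. Put
$$\xi_i=(\alpha_iI-A^\top)^{-1}n_i.$$

Linear independence of the $2m$ vectors $\xi_i,A^\top\xi_i$ is a Zariski-open condition on $(\xi_1,\dots,\xi_m)$. It holds for the tuple $((A^\top)^{2i-2}\xi)_{i\le m}$ when the annihilating polynomial of $\xi$ is the minimal polynomial of $A^\top$. It therefore holds on a dense set, and we can arrange it by a small perturbation of the $n_i$ that keeps $[\varphi_i(e^l)]$ invertible.

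Let $\Xi=[\xi_1\cdots\xi_m]$ and $\Gamma=\operatorname{diag}(\alpha_i)$. By this independence, there is $\Omega\in\mathbb R^{d\times m}$ with
$$\Xi^\top\Omega=I,\qquad\Xi^\top A\Omega=\Gamma .$$
For $W_0=\Omega\Omega^\top$ and $E_0=\Xi\Xi^\top$, we obtain
$$F_0(w)=\Omega(I-\gamma w\Gamma)\,\Xi^\top(wI-A).\tag{8}$$

*Step 2: the limiting operator.* From here on, sequences may be complex. Let $X=\Xi^\top(S-A)$. For a bounded $\mathbb C^m$-valued sequence $v$, define $Yv$ by $(Yv)_0=0$ and $SYv=(I-\gamma\Gamma S)v$. The operator $N_0=\Omega YX$ on $\mathcal Z_0$ satisfies
$$SN_0=F_0(S),\qquad XN_0=(S-\Gamma)YX .$$
Since $1<\alpha_i<1/\gamma$, the operator $(S-\Gamma)Y$ is bounded below by $(\min_i\alpha_i-1)(1-\gamma\max_i\alpha_i)>0$.

Put $\psi(v)=\sum_{t\ge0}\Gamma^{-t}v_t$. Shifting the summation index shows that $\psi((S-\Gamma)y)=0$ for bounded $y$ with $y_0=0$. It also shows that $\psi(Xe)=(\varphi_i(e))_i$ for $e\in\mathcal Z_0$.

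For $x\in\mathcal Z_0$, $\beta\in\mathbb C^m$ and $\zeta\in\mathbb C$, write
$$g=(N_0-\zeta)x+\sum_l\beta_le^l .$$
Applying $X$ gives
$$Xg+\zeta Xx=(S-\Gamma)YXx+\sum_l\beta_lXe^l.\tag{9}$$
Apply $\psi$ to (9). Since $[\varphi_i(e^l)]$ is invertible, $|\beta|$ is at most a constant times $\|Xg+\zeta Xx\|$. By (9) and the lower bound on $(S-\Gamma)Y$, the same is true of $\|Xx\|$. For small $|\zeta|$, the term $|\zeta|\|Xx\|$ can be absorbed. Hence there are $L_0,\sigma_0>0$ with
$$\|Xx\|+|\beta|\le L_0\|g\|\qquad(|\zeta|\le\sigma_0).$$
Fix $\sigma\in(0,\sigma_0]$. Because $\zeta x=\Omega YXx+\sum_l\beta_le^l-g$, there is $L_1$ such that $\|x\|+|\beta|\le L_1\|g\|$ whenever $|\zeta|=\sigma$.

*Step 3: passage to actual games.* Apply Lemma 4 and put $N=M/\delta$. Cauchy's estimates give $\|F/\delta-F_0\|_1\le2\eta$. The inverses of $S$ and $S-H$, as maps from $\mathcal Z$ to $\mathcal Z_0$, differ by at most $\eta/(1-\eta)$ in norm. So for both operators, $\|N-N_0\|=O(\eta)$ and $\|M\|=O(\eta)$.

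Choose $\eta$ so small that $\|M\|\le\varepsilon$ and $\|N-N_0\|\le\varepsilon/(3L_1)$. Then $H$ is stable, and (4) gives the Lipschitz claim. For $|\zeta|=\sigma$,
$$\Big\|(N-\zeta)x+\sum_l\beta_le^l\Big\|\ge\Big(1-\frac\varepsilon3\Big)\|g\|\ge\frac{\|x\|+|\beta|}{2L_1}.\tag{10}$$

*Step 4: parts 1 and 3.* By (4) and induction, every $z\in\mathcal A_\infty$ satisfies
$$z-z^*=\sum_lq_l(N)e^l,\qquad\sum_lq_l(0)=1,$$
for some vector of polynomials $q=(q_l)$. Polynomial division gives $z-z^*=(N-\zeta)x+\sum_lq_l(\zeta)e^l$ for some $x\in\mathcal Z_0$. By (10),
$$|q(\zeta)|\le2L_1\|z-z^*\|\qquad(|\zeta|=\sigma).$$
The mean of $\sum_lq_l$ over this circle is $1$. Thus $\|z-z^*\|\ge1/(2L_1\sqrt m)$, which proves part 1.

For (5) we can take $q(\zeta)=q(0)\prod_{j<k}(1-\theta_j\delta\zeta)$, where $|q(0)|\ge1/\sqrt m$. Setting $\zeta=-\sigma$ proves part 3 with $\kappa=\delta\sigma$.

*Step 5: part 2.* Suppose that $z^{(k)}$ has a bounded subsequence, and pass to it. For $|\zeta|=\sigma$, write
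$$z^{(k)}-z^*=(N-\zeta)x^{(k)}+\sum_lq^{(k)}_l(\zeta)e^l .$$
By (10), $x^{(k)}$ and $q^{(k)}(\zeta)$ are bounded uniformly in $k$ and $\zeta$.

Fix $\zeta$, and let $\beta$ be a limit point of $q^{(k)}(\zeta)$. Along a further subsequence, $x^{(k)}$ converges at each time to some $x\in\mathcal Z_0$. Each entry of $Nx$ is a combination of entries of $x$ with absolutely summable coefficients. Dominated convergence therefore gives $(N-\zeta)x+\sum_l\beta_le^l=0$, and (10) forces $\beta=0$.

So $q^{(k)}\to0$ pointwise and boundedly on the circle. This contradicts the fact that $\sum_lq_l^{(k)}$ has mean $1$ there.

*Step 6: the bound (6).* Let $m=1$ and $\bar e=\sum_{t\ge1}\alpha^{-t}e^1_t$. We may assume $\bar e\ne0$. In Step 1, take $\alpha_1=\alpha$ and a unit vector $n_1$ that is not an eigenvector of $A^\top$ and satisfies $|n_1^\top\bar e|\ge(1-\varepsilon/3)|\bar e|$. In Step 2, take $\sigma$ with $\alpha\sigma L_0\le\varepsilon/3$.

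Applying $\psi$ to (9) gives $\beta\,n_1^\top\bar e=\varphi_1(g)+\zeta\psi(Xx)$. Hence
$$(\alpha-1)|\beta||n_1^\top\bar e|\le\|g\|+\alpha\sigma\|Xx\|\le(1+\varepsilon/3)\|g\| .$$
Use the decomposition from Step 4 at a point of the circle where $|q(\zeta)|\ge1$, together with the first inequality of (10). This gives (6), since $(1-\varepsilon/3)^2/(1+\varepsilon/3)\ge1-\varepsilon$. ∎

### Proof of Theorem 3

For the upper bound, take $x$ from Lemma 3(3) with $\ell=\tau$ and $\rho=a$. By Lemma 3(1), the sequence $(x_t\nu_0)$ lies in $\mathcal A_0$.

*Step 1: a sufficient condition for the lower bound.* For every scalar $\mu$, the matrix $F(0)-\mu D(0)$ is a multiple of the singular matrix $H$. We can therefore write
$$\det\big(F(w)-\mu D(w)\big)=w\big(c_0(w)-c_1(w)\mu+c_2(w)\mu^2\big),\tag{11}$$
with coefficients holomorphic near the closed disc. Explicitly,
$$c_0=(w-a)\det K,\qquad wc_1=\operatorname{tr}\big(\operatorname{adj}(F)D\big),\qquad wc_2=\det D .$$
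Suppose that
$$|c_1|^2>4|c_0c_2|\qquad\text{on }|w|\le1.\tag{12}$$
With the principal square root, the function
$$\mu=\frac{2c_0}{c_1\big(1+\sqrt{1-4c_0c_2/c_1^2}\big)}$$
is then holomorphic near the closed disc. It makes (11) vanish, and $\mu(a)=0$.

For a unit vector $n$, define the row functions
$$y=n^\top\operatorname{adj}(F-\mu D)/c_1,\qquad\chi=yD .$$
Then $yF=\mu\chi$. Applying $y(S)$ to (2) gives
$$\chi(S)\,\mathcal Uz=\big(1-\mu(S)\big)\chi(S)z.\tag{13}$$
Scalar functions of $S$ commute with all functions of $S$. Hence the linear space $\{z:f_\tau(S)\chi(S)z=0\}$ contains $\mathcal L(\tau,\mathbf r)$ by Lemma 3(2), and is invariant under $\mathcal U$ by (13). It therefore contains $\mathcal A_\infty$.

The kernel of $F(a)=K(a)(aI-A)$ is spanned by $\nu_0$. So $\operatorname{adj}F(a)=\nu_0v^\top$ for some vector $v$, and $ac_1(a)=v^\top D(a)\nu_0$. It follows that $\chi(a)\nu_0=a\,n^\top\nu_0$. For $z\in\mathcal A_\infty$, evaluate $f_\tau(S)\chi(S)(z^*-z)$ at time zero. This yields, for every $\tau\ge0$,
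$$\mathcal E_\infty\ \ge\ \frac{|f_\tau(a)|\,|a|\,|n^\top\nu_0|}{\|f_\tau\|_1\|\chi\|_1}\ \ge\ \frac{|a|(1-a^2)}{2(1+\pi m)}\cdot\frac{|n^\top\nu_0|}{|\nu_0|\,\|\chi\|_1}\,\Delta(a).\tag{14}$$

*Step 2: choice of weights.* Fix $\alpha\in(1,1/\gamma)$. Choose a unit vector $n$ that is not an eigenvector of $A^\top$ and satisfies $|n^\top\nu_0|\ge\frac34|\nu_0|$. Put $\xi=(\alpha I-A^\top)^{-1}n$. The vectors $\xi$ and $A^\top\xi$ are independent, so there is $\Omega\in\mathbb R^2$ with $\xi^\top\Omega=1$ and $\xi^\top A\Omega=\alpha$. In particular, $n^\top\Omega=0$.

The function (8), with $\Xi=\xi$ and $\Gamma=\alpha$, then satisfies
$$\det F_0=0,\qquad\operatorname{tr}F_0=(1-\gamma\alpha w)(w-\alpha),\qquad n^\top F_0=0 .$$
Choose $s\in(1,2)$ so that $\operatorname{tr}F_0$ has no zero in $|w|\le s$. Apply Lemma 4 and let $\eta\to0$. Uniformly over the resulting weights, and for both operators,
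$$c_0/\delta^2\to0,\qquad c_1/\delta\to\operatorname{tr}F_0,\qquad c_2\to w .$$
These limits hold uniformly on $|w|=2$, and hence on $|w|\le2$ by the maximum principle.

For small $\eta$, the inequality in (12) therefore holds on $|w|\le s$, and $\mu/\delta\to0$ uniformly there. For $2\times2$ matrices, $\operatorname{adj}Z=(\operatorname{tr}Z)I-Z$. Hence $y\to n^\top$ and $\chi\to wn^\top$ uniformly on $|w|\le s$. By Cauchy's estimates, $\|\chi\|_1\le3/2$ for small $\eta$. Substituting this into (14) completes the proof. ∎
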